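# A SHORT PROOF OF ROCKAFELLAR'S THEOREMS ON GENERALIZED DIRECTIONAL DERIVATIVES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** The subgradients of a convex function can be read off from its directional derivatives. Clarke [2] extended subgradients to nonconvex functions by an indirect route, through distance functions and tangent cones to epigraphs. Rockafellar [10] then supplied the corresponding derivative $f^\uparrow(x;y)$, for any extended-real-valued function $f$ on a separated locally convex space and any point $x$ where $f$ is finite.

His main result [10, Theorem 2] says that $f^\uparrow(x;\cdot)$ is lower semicontinuous and sublinear, that its epigraph is Clarke's tangent cone to $\operatorname{epi} f$, and that for convex $f$ it is the lower semicontinuous hull of the usual directional derivative. A companion result [10, Theorem 3] expresses $f^\uparrow$ through Clarke's derivative $f^\circ$, and relates $f$ to $-f$, when $f$ is directionally Lipschitzian at $x$.

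Behind these theorems lie the inclusions

$$(1.1)\qquad T+T\subset T,\qquad H+H\subset H,\qquad T+K\subset K,$$

where $T$ is the tangent cone to a set $C$, $H$ is the hypertangent cone, and $K$ is the cone of epi-Lipschitzian directions. In [9] and [10] each inclusion has its own argument with nested neighborhoods. In normed spaces one can shorten the work by using the sequential description of $T$ (Hiriart-Urruty [5]; see [3, §2.4] and [1, Chapter 4]). One takes a step, corrects it so as to return to $C$, and then takes a second step. That description fails in general spaces, as we recall in §3. To choose the corrections there, one passes to subnets or uses nonstandard analysis, as in the work of Kutateladze and his coauthors [4], [7].

The present proof avoids choosing corrections. The definition of $T$ says that a tangent step from a point of $C$ ends within $o(t)$ of $C$. We observe that the step may equally well start within $o(t)$ of $C$. Hypothesis and conclusion are then the same, so $T$ is the set of translations preserving one fixed class of nets, and it is automatically closed under addition. Likewise $H$ preserves a smaller class, and $K$ carries the larger class into the smaller. All of (1.1) follows by composing translations.

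Thus one proposition replaces three arguments, and no subnets or infinitesimals are needed. We then work with an inequality between derivatives. This dispenses with the facts used in [10] on interiors of convex sets, continuity of convex functions, and tangent cones to complements. Theorems 2 and 3 below contain every assertion of the theorems with those numbers in [10]. They are proved from the definitions, in an arbitrary real linear topological space. The saving concerns the full theorems in general spaces; for the single inclusion $T+T\subset T$ in a normed space, the sequential proof is about as short.

Several ingredients have precedents. In a normed space, our description of $T$ follows readily from Clarke's definition by the distance function [3, §2.4]. Obtaining a convex cone from the translations that preserve a set is the familiar recession cone device; compare Martin and Watkins [8] and Ward [11]. The use of $T+K\subset K$ is Rockafellar's, as is the idea of reversing a step by contraposition, which he applied to sets [10, §5]. The computation of the tangent cone to a convex set is standard [1, §4.2].

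**2. Exact and approximate approaches.** Let $E$ be a real linear topological space, and write $\mathcal N(x)$ for the neighborhoods of $x$. Neither local convexity nor separation is assumed before §6.

Fix $C\subset E$ and $x\in C$. An *approach* is a net $(x_i,t_i)$ in $E\times(0,\infty)$ converging to $(x,0)$. We call it

- *exact* if $x_i\in C$ eventually;
- *approximate* if, for each $V\in\mathcal N(0)$, one has $x_i\in C+t_iV$ eventually.

Exact approaches are approximate. In a normed space the second condition reads $\operatorname{dist}(x_i,C)=o(t_i)$.

The *shift* of $(x_i,t_i)$ by $y\in E$ is the approach $(x_i+t_iy,t_i)$. Shifting by $y$ and then by $z$ is the same as shifting by $y+z$.

Only the part of $C$ near $x$ matters. For any $X\in\mathcal N(x)$ and $V\in\mathcal N(0)$, an approximate approach satisfies

$$(2.1)\qquad x_i\in (C\cap X)+t_iV\quad\text{eventually.}$$

Indeed, by continuity of $(x',t,w)\mapsto x'-tw$ at $(x,0,0)$, there is a neighborhood $W\subset V$ of $0$ such that $x_i-t_iW\subset X$ eventually. By hypothesis, $x_i-t_iW$ also meets $C$ eventually.

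**3. Three cones.** The *tangent cone* $T=T_C(x)$, the *hypertangent cone* $H=H_C(x)$ and the set $K=K_C(x)$ of *epi-Lipschitzian directions* are defined as in [10]. Here $V$ ranges over $\mathcal N(0)$, $X$ over $\mathcal N(x)$, and $\lambda$ over $(0,\infty)$:

$$
\begin{aligned}
&(3.1)&\quad y\in T&\iff \forall V\ \exists X,\lambda\ \forall t\in(0,\lambda):&&(C\cap X)+ty\subset C+tV,\\
&(3.2)&\quad y\in H&\iff \exists X,\lambda\ \forall t\in(0,\lambda):&&(C\cap X)+ty\subset C,\\
&(3.3)&\quad y\in K&\iff \exists V,X,\lambda\ \forall t\in(0,\lambda):&&(C\cap X)+tV+ty\subset C.
\end{aligned}
$$

Clearly $K\subset H\subset T$ and $0\in H$. Rescaling $t$ and $V$ shows that all three sets are cones, that is, are stable under multiplication by positive scalars.

**PROPOSITION 1.** *A vector $y$ belongs*

(a) *to $T$ if and only if shifting by $y$ takes approximate approaches to approximate ones;*

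(b) *to $H$ if and only if it takes exact approaches to exact ones;*

(c) *to $K$ if and only if it takes approximate approaches to exact ones.*

*Proof.* Necessity in (b) is immediate from (3.2). For an approximate approach and any $X,V$, (2.1) gives

$$x_i+t_iy\in (C\cap X)+t_iV+t_iy\quad\text{eventually.}$$

If $y\in K$ and $V,X$ are as in (3.3), the right side eventually lies in $C$. If $y\in T$, $V$ is arbitrary and $X$ is as in (3.1), it eventually lies in $C+t_i(V+V)$. Since the sets $V+V$ form a base at $0$, this proves necessity in (c) and (a).

For sufficiency, suppose $y\notin T$, and fix a $V$ for which (3.1) fails. For each index $i=(X,\lambda)$ choose $c_i\in C\cap X$ and $t_i\in(0,\lambda)$ with $c_i+t_iy\notin C+t_iV$. With the indices directed by shrinking, $(c_i,t_i)$ is an exact approach whose shift is not approximate. If $y\notin H$, the same choice with $\{0\}$ in place of $V$ gives an exact approach whose shift is not exact.

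If $y\notin K$, use indices $i=(V,X,\lambda)$ and choose $c_i,t_i$ and $v_i\in V$ with $c_i+t_iv_i+t_iy\notin C$. Then $v_i\to0$, so $(c_i+t_iv_i,t_i)$ is an approximate approach whose shift is not exact. ∎

**THEOREM 1.** *Let $x\in C\subset E$. Then $T$ is a closed convex cone, $H$ is a convex cone, $K$ is an open cone, and $T+K\subset K$. When $C$ is convex,*

$$(3.4)\qquad T=\operatorname{cl}\bigcup_{t>0}t^{-1}(C-x).$$

*Proof.* Composing two shifts in Proposition 1 gives all three inclusions (1.1). In particular, $T$ and $H$ are convex.

If $y\in\operatorname{cl}T$ and $V\in\mathcal N(0)$, then $y\in z+V$ for some $z\in T$. The inclusion in (3.1) for $z$ and $V$ yields the one for $y$ and $V+V$, so $T$ is closed. If (3.3) holds for $y$ and $V$, then $y+\operatorname{int}V\subset K$, so $K$ is open.

Applying (3.1) to the point $x\in C\cap X$ gives $\subset$ in (3.4). Now let $C$ be convex and $c\in C$. For $x'\in C\cap(x+V)$ and $0<t<1$,

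$$x'+t(c-x)=[(1-t)x'+tc]+t(x'-x)\in C+tV.$$

Thus the closed cone $T$ contains $C-x$, which gives $\supset$. ∎

*Counterexample.* The sequential proof of convexity starts from the following property of $y\in T$: for all sequences $x_k\to x$ in $C$ and $t_k\downarrow0$, there are $y_k\to y$ with $x_k+t_ky_k\in C$. This can fail in a separated locally convex space.

Let $E=\mathbf R^{\mathbf R}$ with the product topology, and let $C$ be the dense subspace of finitely supported functions. Then $T_C(0)=E$ by (3.4). But for $x_k=0$ the $y_k$ must lie in $C$, and no sequence in $C$ converges to the constant function $1$. Proposition 1 is unaffected because it asks for no such $y_k$.

**4. The upper subderivative.** Let $f:E\to[-\infty,\infty]$ be finite at $x$. Put $F=\operatorname{epi}f\subset E\times\mathbf R$ and $p=(x,f(x))$. For $(x',\alpha')\in F$ and $t>0$, write

$$q(y')=\frac{f(x'+ty')-\alpha'}{t}.$$

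With each $\limsup$ taken as $(x',\alpha')\to p$ in $F$ and $t\downarrow0$, define

$$
(4.1)\qquad
\begin{aligned}
f^\uparrow(x;y)&=\sup_{Y\in\mathcal N(y)}\ \limsup\ \inf_{y'\in Y}q(y'),\\
f^\circ(x;y)&=\limsup\ q(y),\\
f^\square(x;y)&=\inf_{Y\in\mathcal N(y)}\ \limsup\ \sup_{y'\in Y}q(y').
\end{aligned}
$$

These are the *upper subderivative*, the *generalized Clarke derivative* and the "lim sup sup" of [10, (4.2), (5.1), (5.4)]. Evidently $f^\uparrow\le f^\circ\le f^\square$.

As in [10], a function is *sublinear* when its epigraph is a nonempty convex cone, so the value $-\infty$ is allowed. The symbol $\liminf_{y'\to y}g(y')$ means $\sup_{Y\in\mathcal N(y)}\inf_Y g$. As a function of $y$, it has epigraph $\operatorname{cl}\operatorname{epi}g$.

**PROPOSITION 2.** *If $f$ is finite at $x$, then for $y\in E$ and $\beta\in\mathbf R$,*

$$
(4.2)\qquad
\begin{gathered}
f^\uparrow(x;y)\le\beta\iff(y,\beta)\in T_F(p),\\
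f^\circ(x;y)=\inf\{\gamma\mid(y,\gamma)\in H_F(p)\},\\
f^\square(x;y)<\beta\iff(y,\beta)\in K_F(p).
\end{gathered}
$$

*The function $f^\square(x;\cdot)$ is upper semicontinuous and positively homogeneous. Whenever $f^\square(x;e)<\gamma<\infty$,*

$$(4.3)\qquad f^\square(x;y+\epsilon e)\le f^\uparrow(x;y)+\epsilon\gamma\quad\text{for all }y\in E,\ \epsilon>0.$$

*The three derivatives in* (4.1) *coincide at every $y$ with $f^\square(x;y)<\infty$.*

*Proof.* Say that a condition holds *locally* if it holds for all $(x',\alpha')\in F$ in some neighborhood of $p$ and all $t$ in some interval $(0,\lambda)$. The relation $(x',\alpha')+t(y',\beta')\in F$ means $q(y')\le\beta'$. Using neighborhoods $Y\times(\beta-\delta,\beta+\delta)$ of $(y,\beta)$, we see from (3.1)–(3.3) that $(y,\beta)$ belongs

- to $T_F(p)$ if and only if, for all $Y$ and $\delta>0$, locally $\inf_Yq<\beta+\delta$;
- to $H_F(p)$ if and only if locally $q(y)\le\beta$;
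- to $K_F(p)$ if and only if, for some $Y$ and $\delta>0$, locally $\sup_Yq\le\beta-\delta$.

This gives (4.2). Since $K_F(p)$ is an open cone, $f^\square(x;\cdot)$ is upper semicontinuous and positively homogeneous.

For any real $\beta\ge f^\uparrow(x;y)$, Theorem 1 gives

$$(y,\beta)+\epsilon(e,\gamma)\in T_F(p)+K_F(p)\subset K_F(p),$$

and (4.3) follows. If $f^\square(x;y)<\gamma<\infty$, we may take $e=y$ to obtain

$$(1+\epsilon)f^\square(x;y)\le f^\uparrow(x;y)+\epsilon\gamma.$$

Letting $\epsilon\downarrow0$ proves the last assertion. ∎

**THEOREM 2.** *Let $f:E\to[-\infty,\infty]$ be finite at $x$. Then $f^\uparrow(x;\cdot)$ is a lower semicontinuous sublinear function with epigraph $T_{\operatorname{epi}f}(x,f(x))$.*

*Suppose also that $f$ is convex, and let $f'(x;y)=\lim_{t\downarrow0}[f(x+ty)-f(x)]/t$. Then*

$$(4.4)\qquad f^\uparrow(x;y)=\liminf_{y'\to y}f'(x;y')\quad\text{for all }y\in E.$$

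*If, moreover, $f$ is bounded above near $x+\lambda y$ for some $\lambda>0$, then $f^\uparrow(x;y)=f'(x;y)$.*

*Proof.* By (4.2) the epigraph is $T_F(p)$, which is a nonempty closed convex cone by Theorem 1. This proves the first assertion.

Let $f$, and hence $F$, be convex. The set $t^{-1}(F-p)$ is the epigraph of $y\mapsto[f(x+ty)-f(x)]/t$, and it grows as $t$ decreases. So $f'(x;\cdot)$ exists, and its epigraph lies between the union of these sets and the closure of that union. By (3.4), $\operatorname{cl}\operatorname{epi}f'(x;\cdot)=T_F(p)$, which is (4.4).

Suppose $f\le M$ near $x+\lambda y$, with $M$ real. For $(x',\alpha')\in F$ near $p$ and $y'$ near $y$, the segment from $(x',\alpha')$ to $(x'+\lambda y',M)$ lies in $F$. Hence $q(y')\le(M-\alpha')/\lambda$ for $0<t<\lambda$, and $f^\square(x;y)<\infty$. By (4.4) and the definition of $f^\circ$,

$$f^\uparrow(x;y)\le f'(x;y)\le f^\circ(x;y),$$

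and the outer terms are equal by Proposition 2. ∎

**5. Directionally Lipschitzian functions.** Following [10], we call $f$ *directionally Lipschitzian at $x$ with respect to $y$* when $y$ lies in

$$D=\{y\mid f^\square(x;y)<\infty\},$$

and *directionally Lipschitzian at $x$* when $D\ne\emptyset$. The *lower subderivative* [10, (4.13)] is obtained from the upper one by using the hypograph and reversing the order of $\mathbf R$. That is,

$$f^\downarrow(x;y)=-(-f)^\uparrow(x;y).$$

**THEOREM 3.** *Let $f:E\to[-\infty,\infty]$ be finite at $x$. Then $f^\circ(x;\cdot)$ is sublinear. If $f$ is directionally Lipschitzian at $x$, the following also hold.*

(a) *The function $-f$ is directionally Lipschitzian at $x$, and*

$$(5.1)\qquad f^\uparrow(x;y)=-f^\downarrow(x;-y)=\liminf_{y'\to y}f^\circ(x;y')\quad\text{for all }y\in E.$$

(b) $D=\operatorname{int}\{y\mid f^\uparrow(x;y)<\infty\}$.

(c) *At each $y\in D$, the function $f^\circ(x;\cdot):E\to[-\infty,\infty]$ is continuous, and*

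$$(5.2)\qquad f^\uparrow(x;y)=-f^\downarrow(x;-y)=f^\circ(x;y)=f^\square(x;y).$$

*Proof.* Sublinearity follows from (4.2), since $H_F(p)$ is a nonempty convex cone. For the rest, fix $e\in D$ and a real $\gamma>f^\square(x;e)$.

(a) Lower semicontinuity of $f^\uparrow(x;\cdot)$ and the inequalities $f^\uparrow\le f^\circ\le f^\square$ give the first two steps in

$$(5.3)\qquad f^\uparrow(x;y)\le\liminf_{y'\to y}f^\circ(x;y')\le\liminf_{y'\to y}f^\square(x;y')\le f^\uparrow(x;y).$$

The last step is (4.3) with $\epsilon\downarrow0$. So equality holds throughout. Next we show that

$$(5.4)\qquad (-f)^\square(x;-y)=f^\square(x;y)\quad\text{for all }y\in E.$$

Let $f^\square(x;y)<\beta<\infty$. For all $(x',\alpha',y',t)$ near $(x,f(x),y,0)$ with $t>0$,

$$f(x')\le\alpha'\ \Longrightarrow\ f(x'+ty')<\alpha'+t\beta.$$

Substitute $x'=u-ty'$ and $\alpha'=-\eta-t\beta$, and take the contrapositive. For all $(u,\eta,y',t)$ near $(x,-f(x),y,0)$ with $t>0$, we get

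$$-f(u)\le\eta\ \Longrightarrow\ -f(u-ty')<\eta+t\beta.$$

Thus $(-f)^\square(x;-y)\le\beta$. This proves $\le$ in (5.4), using only that $f(x)$ is finite. Exchanging $(f,y)$ and $(-f,-y)$ proves $\ge$.

By (5.4), $-f$ is directionally Lipschitzian at $x$, so (5.3) applies to it as well. Therefore

$$-f^\downarrow(x;-y)=(-f)^\uparrow(x;-y)=\liminf_{y'\to y}(-f)^\square(x;-y')=f^\uparrow(x;y).$$

(b) The set $D$ is open by upper semicontinuity, and $f^\uparrow(x;\cdot)<\infty$ on it. Conversely, if $y$ lies in the stated interior, then $f^\uparrow(x;y-\epsilon e)<\infty$ for some $\epsilon>0$. Applying (4.3) to $y-\epsilon e$ gives $y\in D$.

(c) Proposition 2 and (5.1) give (5.2). The function $f^\circ(x;\cdot)$ lies above the lower semicontinuous function $f^\uparrow(x;\cdot)$ and below the upper semicontinuous function $f^\square(x;\cdot)$. All three agree at $y$, so it is continuous there. ∎

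**6. Subgradients.** The dual statements now follow as in [10, §§7–8], and we claim no simplification in this step. Let $E$ be locally convex and separated, with dual $E^*$, and set

$$\partial f(x)=\{z\in E^*\mid\langle y,z\rangle\le f^\uparrow(x;y)\text{ for all }y\in E\}.$$

The *normal cone* $N_F(p)$ consists of the continuous linear functionals on $E\times\mathbf R$ that are nonpositive on $T_F(p)$.

We use one classical consequence of the Hahn–Banach theorem [6]. A lower semicontinuous sublinear function $l$ on $E$ with $l(0)>-\infty$ has a continuous linear minorant, and it is the supremum of all such minorants.

**THEOREM 4.** *Let $E$ be locally convex and separated, and let $f:E\to[-\infty,\infty]$ be finite at $x$. Then $\partial f(x)$ is convex and weak\*-closed, and it equals $\{z\mid(z,-1)\in N_F(p)\}$. It is empty exactly when $f^\uparrow(x;0)=-\infty$. Otherwise*

$$f^\uparrow(x;y)=\sup\{\langle y,z\rangle\mid z\in\partial f(x)\}\quad\text{for all }y\in E.$$

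*If $f$ is directionally Lipschitzian at $x$, then*

$$\partial f(x)=-\partial(-f)(x)=\{z\in E^*\mid\langle y,z\rangle\le f^\circ(x;y)\text{ for all }y\in E\}.$$

*Proof.* Each inequality defining $\partial f(x)$ describes a convex weak\*-closed set. Together they say that $(z,-1)$ is nonpositive on $\operatorname{epi}f^\uparrow(x;\cdot)=T_F(p)$. If $f^\uparrow(x;0)=-\infty$, the inequality for $y=0$ has no solution. Otherwise the fact just quoted applies, by Theorem 2.

The last formula follows from (5.1), since a function and its lower semicontinuous hull have the same continuous linear minorants. ∎
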